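# ALTERNATING DOMAIN ITERATIONS WITH SUBDOMAIN DEPENDENT NORMS AND A SHARP THRESHOLD FOR THEIR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Du's alternating domain iteration for the Poisson equation, each subdomain minimizes its Dirichlet and Neumann mismatches in norms that may be built from its own Steklov–Poincaré operator. We ask which such norms give convergence on every partition. Let $m(s)$ be the ratio of the two spectral weights, and let $\kappa=\sup m/\inf m$. If $\kappa<17+12\sqrt2$, the iteration converges on every Lipschitz partition for initial errors with square integrable fluxes, with a bound independent of the geometry. If $\kappa>17+12\sqrt2$, $m$ is continuous, and $m(s)/s$ tends to $\infty$ at $0$ and to $0$ at $\infty$, then some cube in $\mathbf R^3$ has a partition into two connected Lipschitz polyhedra on which the iteration diverges for every positive relaxation parameter. Among the powers $m(s)=\delta s^q$, only Du's $L^2$ algorithm ($q=0$) and Lions's Robin algorithm ($q=1$) converge for all two-subdomain problems.

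**Key words.** domain decomposition, optimization, Steklov–Poincaré operator, resolvent estimate, divergence

**AMS subject classifications.** 65N55, 65F10, 47A10, 35J25

## 1. Introduction

Optimization based domain decomposition couples existing subdomain solvers by minimizing the mismatch of their solutions on the interfaces [7, 8]. When the solvers have been developed separately, it is attractive to let each one measure the mismatch with its own operators and weights. The subdomains then no longer minimize a common functional, and convergence is not automatic. We study how much they may disagree, using the model problem

$$-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .\tag{1.1}$$

In the alternating domain iteration of Du [7], the subdomain $\Omega_i$ minimizes

$$\delta\,\|\text{jump of the solution}\|_{X_i}^2+\|\text{jump of the flux}\|_{Y_i}^2 .$$

In Du's four examples the norms are defined by powers of the Steklov–Poincaré operator $S_i$ of $\Omega_i$. They lead to a generalized Robin condition with the operator $\delta S_i^{q-1}$, where $q=2$, $1$, or $0$. The case $q=2$ is a symmetric Dirichlet–Neumann method, which converges under a restriction on $\delta$. The case $q=1$ is the method of Lions [12]. The case $q=0$, with $X_i=Y_i=L^2$, was introduced in [7] and shown there to converge for two subdomains and every $\delta>0$. Du anticipated that other norms and weights would give further algorithms. Our question is which of them converge regardless of the geometry.

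The available theory for general geometries does not decide this. It relies on the exchange of interface data being an isometry in a norm determined by the transmission operators. In [5, 6, 12] this holds because the two sides of an interface use matching operators. Claeys [2] and Claeys and Parolin [3] allow each subdomain its own operator, but replace the exchange by an adapted one, which is in general nonlocal. A unified account is given in [17]. Unequal transmission conditions with the ordinary exchange are usually studied by separation of variables [9, 10]. For our question that method gives the wrong answer: it predicts convergence for every $q\le1$.

We consider norms defined by arbitrary positive functions of $S_i$. The iteration depends only on the ratio $m$ of the Dirichlet weight to the Neumann weight, and the relevant constant turns out to be

$$\kappa_*=(1+\sqrt2)^4=17+12\sqrt2=33.97\ldots .$$

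If $\sup m/\inf m<\kappa_*$ and the initial error has square integrable fluxes, we prove convergence on every Lipschitz partition, cross points included, with an algebraic rate whose constant does not depend on the partition (Theorem 3.3). In particular, Du's $L^2$ algorithm with a different weight $\delta_i$ in each subdomain always converges if $\max\delta_i/\min\delta_i<\kappa_*$, and this bound is optimal.

If $\sup m/\inf m>\kappa_*$, and $m(s)/s$ is continuous with limits $\infty$ at $0$ and $0$ at $\infty$, we construct a three dimensional problem (1.1) with two subdomains on which no relaxation makes the iteration converge (Theorem 5.3). For powers the answer is complete: only $q=0$ and $q=1$ converge for all two-subdomain problems. Moreover, $q=0,1,2$ are the only exponents for which relaxation can always secure convergence when $S_1,S_2$ are arbitrary positive definite matrices (Corollary 5.4). In this sense Du's list of algorithms is exhaustive.

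Section 2 sets up the iteration, and section 3 proves convergence below the threshold. Section 4 produces unstable pairs of matrices, which section 5 turns into domains. Extensions and remaining questions are collected in section 6.

## 2. Formulation of the iteration

Let the bounded Lipschitz domain $\Omega\subset\mathbf R^d$ be partitioned into finitely many connected Lipschitz subdomains $\Omega_i$. Put $\Sigma_i=\partial\Omega_i\cap\Omega$ and $\Gamma_i=\partial\Omega_i\cap\partial\Omega$, and let $V_i$ consist of the functions in $H^1(\Omega_i)$ that vanish on $\Gamma_i$. The Steklov–Poincaré operator $S_i$ is the nonnegative self-adjoint operator in $L^2(\Sigma_i)$ determined by

$$\|S_i^{1/2}e\|^2=\min\{\|\nabla w\|^2_{L^2(\Omega_i)}:\ w\in V_i,\ w|_{\Sigma_i}=e\}.$$

It has compact resolvent. Its kernel consists of the constants if $\Gamma_i$ has measure zero, and is trivial otherwise. Spaces are complexified when spectra are discussed, and $\operatorname{Re}A=(A+A^*)/2$.

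Let $\mathcal H=\bigoplus L^2(\Sigma_i)$ and $S=\bigoplus S_i$. Let $W$ interchange the values on the two sides of each interface, so that $W=W^*=W^{-1}$. We note that

$$Sr=0\ \text{ and }\ Wr=\pm r\quad\Longrightarrow\quad r=0 .\tag{2.1}$$

Indeed, $|r|$ is then the trace of a piecewise constant function in $H^1_0(\Omega)$.

We assume that $f\in L^2(\Omega)$ and that the normal derivatives of $u$ belong to $L^2(\Sigma_i)$, as they do when $\Omega$ is convex. Initial guesses $u_i^0\in V_i$ solve the equation in $\Omega_i$ and have normal derivatives in $L^2(\Sigma_i)$. The errors $u_i^n-u$ are harmonic, and we represent them by their Cauchy data $y^n=(e^n,g^n)$, where $g^n=Se^n$. We call the iteration *convergent* if, for every such initial guess,

$$(g^n,e^n)=\sum_i\|\nabla(u_i^n-u)\|^2_{L^2(\Omega_i)}\longrightarrow0 .$$

**2.1. Subdomain dependent norms.** Let $\alpha_i,\beta_i$ be positive functions on the spectrum of $S_i$. Given the Dirichlet data $\lambda$ and the outward flux $\chi$ of the neighboring errors, the subdomain $\Omega_i$ minimizes

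$$\delta_i\|\alpha_i(S_i)^{1/2}(e-\lambda)\|^2+\|\beta_i(S_i)^{1/2}(S_ie+\chi)\|^2$$

over $e$. The problem decouples in an eigenbasis of $S_i$, and we define the step by minimizing in each mode. With $m_i=\delta_i\alpha_i/\beta_i$ and $M_i=m_i(S_i)$, the new data satisfy

$$M_i(e-\lambda)+S_i(g+\chi)=0,\qquad g=S_ie .\tag{2.2}$$

Equivalently, $(e,g)=\Pi_i(S_i)(\lambda,\chi)$, where

$$\Pi_i(s)=\frac1{m_i(s)+s^2}\begin{pmatrix}m_i(s)&-s\\ s\,m_i(s)&-s^2\end{pmatrix}.\tag{2.3}$$

This is a Robin condition with the operator $\varphi_i(S_i)$, where $\varphi_i(s)=m_i(s)/s$. We drop the index when all subdomains use the same function. Du's example E1 has $m(s)=\delta s^2$, his examples E2 and E3 have $m(s)=\delta s$, and E4 has $m(s)=\delta$.

**2.2. The iteration.** Let $\mathbf\Pi=\bigoplus\Pi_i(S_i)$ and $T=\mathbf\Pi W$, where $W$ acts on both components of $\mathcal H^2$. We consider

$$y^{n+1}=(1-\theta)y^n+\theta\,Ty^n,\qquad 0<\theta\le1 .\tag{2.4}$$

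A *two-subdomain problem* will mean one with two subdomains in which both $\Gamma_i$ have positive measure. We then write $\Gamma_0=\Sigma_1=\Sigma_2$. In this case (2.4) with $\theta=1$ consists of two interlaced copies of the sequential iteration of [7, section 3.1], whose sweep operator is

$$G=\Pi_2(S_2)\Pi_1(S_1).$$

The choice $\theta=1/2$ gives the parallel algorithm of [7, section 5.1] with equal weights. The same formulas make sense when $S_1,S_2$ are real symmetric positive definite matrices of equal size. We call this a *matrix problem*; the finite element algorithms of [7, section 4] are of this kind.

We call the pair $(S_1,S_2)$ *unstable* if $G$ has an eigenvalue with real part greater than one. Write such an eigenvalue as $z^2$ with $\operatorname{Re}z>1$, and let $x$ be an eigenvector. Then $(\Pi_1(S_1)x,\,zx)$ is an eigenvector of $T$ for $z$, and $|1-\theta+\theta z|>1$ for all $\theta>0$. Its real or imaginary part is therefore an initial error whose energy grows exponentially for every positive $\theta$.

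**2.3. An example.** Let $\Omega_1=(0,\pi/k)\times(-l_1,0)$ and $\Omega_2=(0,\pi/k)\times(0,l_2)$. The function $\sin kx$ is an eigenfunction of both $S_i$, with eigenvalues $s_i=k\coth kl_i$. Any two positive numbers $s_1,s_2$ arise in this way. On this mode $G$ has rank at most one and trace

$$\mu=\frac{(\varphi_2-s_1)(\varphi_1-s_2)}{(\varphi_1+s_1)(\varphi_2+s_2)},\qquad\varphi_i=\varphi_i(s_i).\tag{2.5}$$

The denominator minus the numerator is $(\varphi_1+\varphi_2)(s_1+s_2)$. Their sum is

$$2\varphi_1\varphi_2+2s_1s_2-(s_1-s_2)(\varphi_1-\varphi_2).$$

Hence $|\mu|<1$ whenever both sides use the same nonincreasing function $\varphi$. For such functions, instability can occur only when $S_1$ and $S_2$ do not commute.

## 3. Convergence below the threshold

In this section we assume that

$$0<m_-\le m_i(s)\le m_+<\infty\quad\text{for all } i\text{ and all }s\in\sigma(S_i).\tag{3.1}$$

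Then $T$ is bounded on $\mathcal H^2$. Set

$$\kappa=\frac{m_+}{m_-},\qquad m_0=\sqrt{m_+m_-},\qquad b=\frac{\kappa^{1/4}-\kappa^{-1/4}}2 .$$

Observe that $b<1$ exactly when $\kappa<\kappa_*$. Let $M=\bigoplus M_i$. After dividing $S$ and $g$ by $\sqrt{m_0}$ and $M$ by $m_0$, we may assume in the proofs that $m_0=1$. Thus

$$\|M^{1/2}-M^{-1/2}\|\le2b .\tag{3.2}$$

**3.1. A resolvent estimate.** For $z\in\mathbf C\setminus[-1,1]$ define

$$\zeta=\frac{z-1}{z+1},\qquad\nu=\sqrt\zeta\quad(\operatorname{Re}\nu>0),\qquad\tau=|\tan\arg\nu|,\qquad\rho=\min_\pm|z\pm1| .$$

Let $\mathcal L_b$ be the closed region bounded by the two circular arcs from $-1$ to $1$ through $ib$ and $-ib$, with $\mathcal L_0=[-1,1]$. Its complement is the set where $b\tau<1$, and $\mathcal L_1$ is the closed unit disk.

**LEMMA 3.1.** *Let $z\notin[-1,1]$ satisfy $\tau\le\tau_0$, where $b\tau_0<1$. If $y=(e,g)$ and $h=(h_1,h_2)$ in $\mathcal H^2$ satisfy $(z-T)y=\mathbf\Pi h$, then*

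$$\|y\|\le C\rho^{-1}\|h\|,\qquad\|S^{1/2}e\|\le C\rho^{-3/4}\|h\|,$$

*where $C$ depends only on $b$ and $\tau_0$.*

*Proof.* Since $zy=\mathbf\Pi(Wy+h)$, equation (2.2) gives $g=Se$ and

$$M\big((z-W)e-h_1\big)+S\big((z+W)g+h_2\big)=0 .$$

This holds in each mode and the first term lies in $\mathcal H$, so the argument of $S$ lies in its domain. Put

$$U=\nu^{-1}\frac{I+W}2+\nu\,\frac{I-W}2,\qquad\omega=(z+1)\nu .$$

Then $z+W=\omega U$ and $z-W=\omega U^{-1}$. In terms of

$$k=h/\omega,\qquad w=U^{-1}e,\qquad v=w-k_1,\qquad p=-Ug-k_2,$$

the equation reads $Mv=Sp$.

The operator $H=\operatorname{Re}U$ is positive definite. We compare the two quantities

$$\mathcal N^2=(Hw,w)+(Hg,g),\qquad\mathcal E=(g,e)+(p,v).$$

Both terms of $\mathcal E$ are nonnegative, because $M$ commutes with $S$ and $(p,v)=\|M^{-1/2}S^{1/2}p\|^2$. Also,

$$(p,g)-(v,e)=\big((M^{1/2}-M^{-1/2})M^{-1/2}S^{1/2}p,\ S^{1/2}e\big),$$

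so (3.2) yields

$$|(p,g)-(v,e)|\le2b\,(p,v)^{1/2}(g,e)^{1/2}\le b\,\mathcal E .\tag{3.3}$$

On the other hand, substituting $e=Uw$ and the definitions of $v$ and $p$ gives

$$\operatorname{Re}[(v,e)-(p,g)]=\mathcal N^2+\operatorname{Re}[(k_2,g)-(k_1,Uw)],\tag{3.4}$$

$$\mathcal E=\operatorname{Re}\big((U^*-U)g,w\big)+\operatorname{Re}[(Ug,k_1)-(k_2,w)+(k_2,k_1)].\tag{3.5}$$

On each eigenspace of $W$ we have $U^*-U=\pm2i\tau H$. The first term on the right of (3.5) is therefore at most $\tau\mathcal N^2$. With $\ell=\max(|\nu|,|\nu|^{-1})\ge1$, both $\|x\|^2$ and $\|Ux\|^2$ are at most $\ell\sqrt{1+\tau^2}\,(Hx,x)$. Hence (3.3)–(3.5) imply

$$\mathcal N^2\le b\,\mathcal E+C\sqrt\ell\,\mathcal N\|k\|,\qquad\mathcal E\le\tau_0\,\mathcal N^2+C\sqrt\ell\,\mathcal N\|k\|+\|k\|^2 .$$

As $b\tau_0<1$, it follows that $\mathcal N^2+\mathcal E\le C\ell\|k\|^2$, and then that $\|y\|\le C\ell\|k\|$.

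Finally, let $\rho'=\max_\pm|z\pm1|\ge1$. Then $\ell=(\rho'/\rho)^{1/2}$ and $|\omega|=(\rho\rho')^{1/2}$. So $\ell/|\omega|=\rho^{-1}$ and $\ell/|\omega|^2\le\rho^{-3/2}$, which gives both estimates. □

**3.2. Location of the spectrum.** Let $z\notin\mathcal L_b$ and $(z-T)x=h$. The vector $y=Tx=zx-h$ satisfies $(z-T)y=\mathbf\Pi Wh$. By Lemma 3.1, $z-T$ is bounded below. Boundary points of the spectrum are approximate eigenvalues, so none lies outside $\mathcal L_b$. The complement of $\mathcal L_b$ is connected and unbounded, and we arrive at the following result.

**THEOREM 3.2.** *Under (3.1), for any value of $\kappa$, the spectrum of $T$ is contained in $\mathcal L_b$.* □

**3.3. Convergence property.** Now let $b<1$, and put $b'=(1+b)/2$. We use the contour argument that derives power boundedness from Ritt's resolvent condition [13, 15]. For $n\ge1$ let $\gamma_n$ be the boundary of $\mathcal L_{b'}\cup\{\rho\le1/(2n)\}$. Then

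$$T^n=\frac1{2\pi i}\int_{\gamma_n}z^{n-1}\,T(z-T)^{-1}\,dz .$$

On $\gamma_n$, Lemma 3.1 applies to $y=T(z-T)^{-1}y^0$ with $\tau_0=1/b'$. The two small arcs have length $O(1/n)$, and $|z|^{n-1}\le2$ on them. The rest of $\gamma_n$ lies on $\partial\mathcal L_{b'}$, where $|z|\le1-c\rho$ for some $c=c(b)>0$. Consequently,

$$\int_{\gamma_n}|z|^{n-1}\rho^{-a}\,|dz|\le Cn^{a-1}\qquad\text{for }a=0,\ \tfrac34,\ 1 .$$

Write $|y|_E=\|S^{1/2}e\|$. Since $y\mapsto|Ty|_E$ is a bounded seminorm and $|1-z^2|\le C\rho$ on $\gamma_n$, we obtain

$$\|T^n\|\le C,\qquad\|T^n(I-T^2)\|\le\frac Cn,\qquad|T^ny^0|_E\le C(n+1)^{-1/4}\|y^0\| .\tag{3.6}$$

The last bound also holds for $n=0$ when $g^0=Se^0$.

Next suppose that $Ty=zy$ with $z=\pm1$. Then $g=Se$, and the vectors $v=(z-W)e$ and $r=(z+W)g$ satisfy $Mv+Sr=0$. They lie in opposite eigenspaces of $W$, so $(M^{-1}Sr,r)=0$. Thus $Sr=0$ and $v=0$, and (2.1) gives $r=0$. Now $e$ and $g$ lie in opposite eigenspaces of $W$. Hence $(Se,e)=0$, and $e=0$ by (2.1).

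Thus $I-T^2$ is injective. By the mean ergodic theorem for power bounded operators, its range is dense. The first two bounds in (3.6) then show that $T^n\to0$ strongly.

For general $\theta$, the iterate $y^n$ is the average of the vectors $T^jy^0$ with the weights $\binom nj\theta^j(1-\theta)^{n-j}$. It therefore tends to zero as well. The same average of $(j+1)^{-1}$ is at most $(\theta(n+1))^{-1}$, so Jensen's inequality gives $|y^n|_E\le C(\theta(n+1))^{-1/4}\|y^0\|$. Undoing the scaling, we have proved the following theorem.

**THEOREM 3.3.** *Assume (3.1) with $\kappa<17+12\sqrt2$, and let $0<\theta\le1$. On every Lipschitz partition, and for every initial error with $g^0=Se^0\in\mathcal H$, the iterates (2.4) tend to zero in $\mathcal H^2$, and*

$$\sum_i\|\nabla(u_i^n-u)\|_{L^2(\Omega_i)}^2\le\frac{C}{\sqrt{\theta(n+1)}}\Big(m_0^{1/2}\|e^0\|^2+m_0^{-1/2}\|g^0\|^2\Big).$$

*The constant $C$ depends only on $\kappa$. The same holds for every matrix problem, with $(g^n,e^n)$ on the left.* □

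**3.4. Unequal weights in the $L^2$ algorithm.** Take $m_i\equiv\delta_i$. In the example of section 2.3, choose $s_i=\sqrt{\delta_i}$. Then $\varphi_i=s_i$, and (2.5) becomes

$$\mu=-\frac{(s_1-s_2)^2}{4s_1s_2}=-b^2 .$$

So the points $\pm ib$ of $\mathcal L_b$ are eigenvalues of $T$, which gives the second half of the next statement.

**COROLLARY 3.4.** *The $L^2$ algorithm with weights $\delta_i$ and $\theta=1$ converges on every Lipschitz partition if $\max\delta_i/\min\delta_i<17+12\sqrt2$. For any two weights whose ratio is at least $17+12\sqrt2$, it fails to converge on some pair of rectangles.* □

## 4. Unstable pairs of matrices

From now on there are two subdomains, and both use the same continuous function $m:(0,\infty)\to(0,\infty)$. Recall that $\varphi(s)=m(s)/s$.

**4.1. A criterion.** The matrix $\Pi(s)$ has rank one and trace $(\varphi-s)/(\varphi+s)\in(-1,1)$. For $z\notin[-1,1]$, a direct computation gives

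$$Z(s):=(z+\Pi(s))(z-\Pi(s))^{-1}=\frac1{s+\zeta\varphi}\begin{pmatrix}s+\varphi&-(1-\zeta)\\(1-\zeta)m&\zeta(s+\varphi)\end{pmatrix}.\tag{4.1}$$

A *multiplier* at $z$ is a nonzero matrix $N\in\mathbf C^{2\times2}$ such that $\operatorname{Re}(NZ(s))\ge0$ for all $s>0$. The next lemma uses a separation argument of the kind that establishes exactness of scalings in robust control [14].

**LEMMA 4.1.** *If there is no multiplier at $z$, then $z^2$ is an eigenvalue of $\Pi(A_2)\Pi(A_1)$ for some real symmetric positive definite matrices $A_1,A_2$.*

*Proof.* Consider the convex cone generated by the matrices $Z(s)vv^*$, with $s>0$ and $v\in\mathbf C^2$, in the real vector space $\mathbf C^{2\times2}$. If it were not the whole space, some nonzero functional $\operatorname{Re}\operatorname{tr}(N\,\cdot)$ would be nonnegative on it, and $N$ would be a multiplier. So the cone contains the negatives of its generators, and there is a relation

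$$\sum_{j=1}^nZ(s_j)v_jv_j^*=0,\qquad v_1\ne0 .$$

Let $A=\operatorname{diag}(s_j)$. Regard $v=(v_j)_j$ as a pair of vectors in $\mathbf C^n$, and let $v'=Z(A)v$. The relation says that both components of $v'$ are orthogonal to both components of $v$. Hence there is a Hermitian reflection $Q$ of $\mathbf C^n$ with $Qv=-v$ and $Qv'=v'$, acting componentwise.

The vector $x=(z-\Pi(A))^{-1}v$ is nonzero, and

$$v'+v=2zx,\qquad v'-v=2\Pi(A)x .$$

Therefore $Q\Pi(A)x=zx$, and $\Pi(QAQ)\Pi(A)x=z^2x$.

It remains to replace $A$ and $QAQ$ by their real representations on $\mathbf R^{2n}$. The real representation of a Hermitian matrix $B$ is symmetric, and it is equivalent to $B\oplus\bar B$ by a unitary matrix independent of $B$. The eigenvalue is thus retained. □

**4.2. Decaying transmission operators.** Assume that

$$\lim_{s\to0}\frac{m(s)}s=\infty,\qquad\lim_{s\to\infty}\frac{m(s)}s=0 .\tag{4.2}$$

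This is automatic if $m$ lies between two positive constants, and it holds for $m=\delta s^q$ with $q<1$.

Suppose that $m(s')/m(s'')>\kappa_*$ for some $s',s''$. Since $\kappa_*=\cot^4(\pi/8)$, we may fix $\psi\in(0,\pi/2)$ with

$$m(s')/m(s'')>\cot^4(\psi/4).\tag{4.3}$$

Take $\zeta=\varepsilon e^{i\psi}$ and $z=(1+\zeta)/(1-\zeta)$. We claim that there is no multiplier at $z$ when $\varepsilon$ is small.

With $D=\operatorname{diag}(1,\nu^{-1})$, formula (4.1) gives

$$\tilde Z(s):=DZ(s)D=\frac{s+\varphi}{s+\zeta\varphi}\,I+\frac{1-\zeta}{\nu(s+\zeta\varphi)}\,\Phi(s),\qquad\Phi(s)=\begin{pmatrix}0&-1\\m(s)&0\end{pmatrix}.$$

By (4.2), $\tilde Z(s)$ tends to $I$ as $s\to\infty$ and to $\zeta^{-1}I$ as $s\to0$. If $N$ is a multiplier, then $\tilde N=D^*ND^{-1}$ satisfies $\operatorname{Re}(\tilde N\tilde Z(s))\ge0$ for all $s$. In particular, $\operatorname{Re}\tilde N\ge0$ and $\operatorname{Re}(e^{-i\psi}\tilde N)\ge0$.

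Suppose that multipliers exist along a sequence $\varepsilon\to0$. Normalize $\|\tilde N\|=1$, and pass to a subsequence with limit $N_0\ne0$. For fixed $s$ we have $\sqrt\varepsilon\,\tilde Z(s)\to s^{-1}e^{-i\psi/2}\Phi(s)$. Hence

$$\operatorname{Re}N_0\ge0,\qquad\operatorname{Re}(e^{-i\psi}N_0)\ge0,\qquad\operatorname{Re}\big(e^{-i\psi/2}N_0\Phi(s)\big)\ge0\quad(s>0).\tag{4.4}$$

Write $e^{-i\psi/2}N_0=F+iF'$ with $F,F'$ Hermitian, and let $c=\cot(\psi/2)$. The first two inequalities say that $\pm F'\le cF$. It follows that

$$F\ge0,\qquad F\ne0,\qquad|F'_{12}|\le c\sqrt{F_{11}F_{22}} .$$

Testing the third inequality with the vectors $(1,\pm\sqrt m)$, where $m=m(s)$, gives

$$|mF_{22}-F_{11}|\le2\sqrt m\,|F'_{12}|\le2c\sqrt{mF_{11}F_{22}} .$$

If one diagonal entry of $F$ vanished, so would the other, and $F$ would be zero. Thus $r(s)=(m(s)F_{22}/F_{11})^{1/2}$ is positive and satisfies $|r-r^{-1}|\le2c$. Both $r$ and $r^{-1}$ are then at most

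$$c+\sqrt{1+c^2}=\cot(\psi/4).$$

Since $m(s')/m(s'')=r(s')^2/r(s'')^2$, this contradicts (4.3), and the claim is proved.

For small $\varepsilon$, the number $z^2=1+4\varepsilon e^{i\psi}+O(\varepsilon^2)$ has real part greater than one. Lemma 4.1 now gives the following.

**THEOREM 4.2.** *If $m$ satisfies (4.2) and $\sup m/\inf m>17+12\sqrt2$, the value $\infty$ being allowed, then there is an unstable matrix problem.* □

**4.3. Growing transmission operators.** Let $m=\delta s^q$ with $q>1$ and $q\ne2$. Let $z$, and hence $\zeta$, be nonreal, and suppose that $\operatorname{Re}(NZ(s))\ge0$ for all $s$.

By (4.1), as $s\to\infty$, the matrix $Z(s)/\|Z(s)\|$ tends to one whose only nonzero entry is in position $(2,1)$. A positive semidefinite $2\times2$ matrix with a zero diagonal entry has zero off-diagonal entries, so $N_{22}=0$. As $s\to0$, the surviving entry is in position $(1,2)$, so $N_{11}=0$. The determinant of $\operatorname{Re}(NZ)$ then yields

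$$\big|N_{12}Z_{22}+\overline{N_{21}Z_{11}}\big|^2\le4|N_{12}N_{21}|\,\frac{|1-\zeta|^2\,s\varphi}{|s+\zeta\varphi|^2}.$$

Because $q\ne2$, the ratio $\varphi/s$ takes all positive values. The right side tends to zero both as $\varphi/s\to0$ and as $\varphi/s\to\infty$. In these limits $(Z_{11},Z_{22})$ tends to $(1,\zeta)$ and to $(\zeta^{-1},1)$, respectively. Therefore

$$N_{12}\zeta+\overline{N_{21}}=0,\qquad N_{12}\bar\zeta+\overline{N_{21}}=0,$$

and $N=0$. By Lemma 4.1 we obtain the next theorem.

**THEOREM 4.3.** *Let $m=\delta s^q$ with $q>1$ and $q\ne2$. For every nonreal $z$, the number $z^2$ is an eigenvalue of the sweep operator of some matrix problem. In particular, there is an unstable matrix problem.* □

## 5. Divergence for the model problem

Steklov–Poincaré operators of the Laplacian obey a maximum principle, and the two operators come from complementary domains. We show that neither restriction prevents the instability of Theorem 4.2.

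We use two standard facts. First, a continuous function of a bounded self-adjoint operator depends continuously on that operator in norm. Second, suppose that $G$ differs by a compact operator from a bounded operator with spectrum in $[0,1]$. Then an eigenvalue of $G$ with real part greater than one is isolated and has finite algebraic multiplicity. Every operator sufficiently close to $G$ in norm therefore also has such an eigenvalue [11, Chapter IV, sections 3 and 5]. We refer to this as *persistence of instability*.

**5.1. From matrices to networks.** A *network matrix* is a real symmetric matrix $L$ with

$$(L\xi,\xi)=\sum_{j<l}c_{jl}(\xi_j-\xi_l)^2+\sigma\sum_j\xi_j^2,\qquad c_{jl}>0,\quad\sigma>0 .\tag{5.1}$$

To obtain this sign pattern we use Gaussian second quantization [16].

**LEMMA 5.1.** *If there is an unstable matrix problem, then there is an unstable pair of network matrices.*

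*Proof.* Let $(A_1,A_2)$ be unstable on $\mathbf R^n$. Choose $0<\sigma<\Lambda$ with $\sigma I<A_i<\Lambda I$, and put $\Theta_i=(\Lambda I-A_i)/(\Lambda-\sigma)$, so that $0<\Theta_i<I$. Let $\gamma$ be the standard Gaussian measure on $\mathbf R^n$. Define the Mehler operators on $L^2(\gamma)$ by

$$(K_iw)(x)=\int w\big(\Theta_ix+(I-\Theta_i^2)^{1/2}x'\big)\,d\gamma(x').$$

In coordinates that diagonalize $\Theta_i$, the products of Hermite polynomials are eigenfunctions of $K_i$. The eigenvalues are the monomials in the eigenvalues of $\Theta_i$. So $K_i$ is compact and self-adjoint, and $0\le K_i\le I$. Its integral kernel is strictly positive, $K_i1=1$, and it acts as $\Theta_i$ on the linear functions.

The operators $\hat L_i=\Lambda I-(\Lambda-\sigma)K_i$ thus act as $A_i$ on a common invariant subspace, and they form an unstable pair. Their sweep operator differs from $\Pi(\Lambda)^2$ by a compact operator.

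Let $E_k$ average over a partition of $\mathbf R^n$ into $k$ cells of equal Gaussian measure. Using products of dyadic quantile intervals, we may arrange that $E_k\to I$ strongly along a sequence of values of $k$. Then $E_kK_iE_k\to K_i$ in norm. The operators

$$\Lambda I-(\Lambda-\sigma)E_kK_iE_k$$

have spectrum in $[\sigma,\Lambda]$, and by persistence they form an unstable pair for large $k$. Both equal $\Lambda I$ on $\ker E_k$, so their restrictions to the range of $E_k$ are unstable. In the basis of normalized indicator functions, these restrictions have negative off-diagonal entries and row sums $\sigma$. They are therefore network matrices. □

**5.2. From networks to subdomains.** Realizing a single network by thin channels is a classical idea; see [4], and [1] for Steklov problems. Here two networks must be realized on the two sides of one interface. We do so with coaxial channels.

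**LEMMA 5.2.** *Let $L_1,L_2$ be network matrices of size $k$, and let $\eta>0$. There is a two-subdomain problem on a cube in $\mathbf R^3$, with connected Lipschitz polyhedra as subdomains, and an isometry $J:\mathbf R^k\to L^2(\Gamma_0)$, such that*

$$\|S_i^{-1}-JL_i^{-1}J^*\|\le\eta,\qquad i=1,2 .$$

*Proof.* Denote the coefficients of $L_i$ in (5.1) by $c^i_{jl}$ and $\sigma^i$. We work in the unit cube $\Omega$ and dilate at the end.

*Step 1: the partition.* Choose $x_1,\dots,x_k\in\Omega$ in general position, so that the segments $[x_j,x_l]$ and the vertical segments from each $x_j$ to the bottom face meet only at common endpoints. At each $x_j$ choose one further ray.

Let $B_j$ be a convex polyhedron circumscribed about a small sphere centered at $x_j$, with a tangent face at each point where this ray or one of the segments from $x_j$ crosses the sphere. Take the $B_j$ so small that their closures are disjoint, lie in $\Omega$, and miss the other segments.

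Let the *cavity* $D_j\Subset B_j$ be the half-size copy of $B_j$ about $x_j$, with thin rectangular fins attached away from the segments and the ray. With the $B_j$ fixed, the fins can be chosen so that all $\partial D_j$ have the same arbitrarily large area $\mathcal A$. We call $B_j\setminus\overline{D_j}$ a *shell* and $\Omega\setminus\bigcup\overline{B_j}$ the *exterior*. Cavities, shells, and the exterior are connected Lipschitz domains; we call them the *thick parts*.

A *channel* is a right prism along one of the segments or rays, with cross-section $\varepsilon\Xi$. Here $\Xi$ is a square or the region between two concentric parallel squares. Its *conductance* is $|\Xi|$ divided by its length. For small $\varepsilon$ we insert the following channels.

| Channel | Position | Conductance | Subdomain |
|---|---|---|---|
| core | from $\partial D_j$ to $\partial D_l$ | $c^2_{jl}$ | $\Omega_2$ |
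| vent | along the ray, from $\partial D_j$ to $\partial B_j$ | $\sigma^2$ | $\Omega_2$ |
| sheath | fitted around the core, from $\partial B_j$ to $\partial B_l$ | $c^1_{jl}$ | $\Omega_1$ |
| rod | from $\partial B_j$ to the bottom face | $\sigma^1$ | $\Omega_1$ |

The channels cut square holes through the shells and the exterior. Let $\Omega_1$ consist of the perforated shells, the sheaths, and the rods. Let $\Omega_2$ consist of the cavities, the cores, the vents, and the perforated exterior. Both are connected Lipschitz polyhedra, and both $\Gamma_i$ have positive measure. Define maps into $L^2(\Gamma_0)$ by

$$J_2\xi=\sum_j\xi_j\mathbf 1_{\partial D_j\cap\Gamma_0},\qquad J_1\xi=J_2\xi+\sum_j\xi_j\mathbf 1_{\partial B_j\cap\Gamma_0}.$$

In Steps 2 and 3, constants may depend on the thick parts and the networks but not on $\varepsilon$.

*Step 2: test functions.* Given $\xi$, let $w\in V_i$ equal $\xi_j$ on the $j$th shell if $i=1$, and on the $j$th cavity if $i=2$. Let it vanish at the feet of the rods if $i=1$, and on the exterior if $i=2$. Let it be affine along the channels of $\Omega_i$. The side walls have area $O(\varepsilon)$, so

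$$\|\nabla w\|^2_{L^2(\Omega_i)}=\varepsilon^2(L_i\xi,\xi),\qquad\|w-J_i\xi\|_{L^2(\Gamma_0)}\le C\varepsilon^{1/2}|\xi| .\tag{5.2}$$

*Step 3: arbitrary functions.* Let $w\in V_i$ with $\|\nabla w\|_{L^2(\Omega_i)}\le\varepsilon$. We show that there is $\xi$ with

$$(L_i\xi,\xi)^{1/2}\le1+C\varepsilon^{1/2},\qquad\|w-J_i\xi\|_{L^2(\Gamma_0)}\le C\varepsilon^{1/2}.\tag{5.3}$$

Let $O$ be a thick part belonging to $\Omega_i$, taken without its holes. Each hole is a prism with square cross-section $\varepsilon Q$, whose ends lie in flat faces perpendicular to its axis. It is therefore surrounded in $O$ by a collar with cross-section $\varepsilon(2Q\setminus\overline Q)$.

Fix an extension operator from $2Q\setminus\overline Q$ to $2Q$ that is bounded in $L^2$ and $H^1$ and reproduces constants. Apply it, rescaled, in each cross-section. The Poincaré inequality controls the transverse derivatives, and the $L^2$ bound controls the axial one. We obtain an extension $\tilde w\in H^1(O)$ of $w$ from the perforated part, with $\|\nabla\tilde w\|_{L^2(O)}\le C\varepsilon$.

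Let $\xi_O$ be the mean of $\tilde w$ if $O$ is a shell or cavity; these means are the components of $\xi$. For the exterior, where $\tilde w$ vanishes on the top face of the cube, let $\xi_O=0$. The Poincaré and trace inequalities give

$$\|\tilde w-\xi_O\|_{H^1(O)}+\|\tilde w-\xi_O\|_{L^4(\partial O)}\le C\varepsilon .\tag{5.4}$$

The end of a channel has area comparable to $\varepsilon^2$. By Hölder's inequality, the mean of $w$ over an end adjacent to $O$ differs from $\xi_O$ by at most $C\varepsilon^{1/2}$. By the Cauchy–Schwarz inequality, the energy in a channel is at least $\varepsilon^2$ times its conductance times the squared difference of the two end means. Summing over the channels gives the first bound in (5.3). In particular, $|\xi|\le C$.

Estimate (5.4) gives the second bound on the parts of $\Gamma_0$ that lie in $\partial B_j$ or $\partial D_j$. The rest of $\Gamma_0$ consists of side walls of prisms $P$, each of which is a channel of $\Omega_i$ or a hole in one of its thick parts. In a channel, integration from one end gives $\|w\|_{L^2(P)}\le C\varepsilon$. In a hole, (5.4) gives the same bound for $\tilde w$. The scaled trace inequality

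$$\|w\|_{L^2(\text{wall})}^2\le C\big(\varepsilon^{-1}\|w\|_{L^2(P)}^2+\varepsilon\|\nabla w\|_{L^2(P)}^2\big)\le C\varepsilon,$$

applied to $w$ or $\tilde w$, completes the proof of (5.3).

*Step 4: passage to the limit.* For real $g\in L^2(\Gamma_0)$,

$$\varepsilon\,(S_i^{-1}g,g)^{1/2}=\sup\{(g,w):\ w\in V_i,\ \|\nabla w\|_{L^2(\Omega_i)}\le\varepsilon\},$$

$$(J_iL_i^{-1}J_i^*g,g)^{1/2}=\sup\{(g,J_i\xi):\ (L_i\xi,\xi)\le1\}.$$

By (5.2) and (5.3), these differ by at most $C\varepsilon^{1/2}\|g\|$. The operators are self-adjoint, so

$$\|\varepsilon^2S_i^{-1}-J_iL_i^{-1}J_i^*\|\to0\qquad\text{as }\varepsilon\to0 .$$

Let $J$ be the isometry obtained from $J_2$ by normalizing the indicator functions. Then

$$\limsup_{\varepsilon\to0}\|\mathcal A^{-1/2}J_i-J\|\le\max_j\big(|\partial B_j|/\mathcal A\big)^{1/2}.$$

Choose first $\mathcal A$ large and then $\varepsilon$ small, so that $\varepsilon^2\mathcal A^{-1}S_i^{-1}$ is within $\eta$ of $JL_i^{-1}J^*$. Dilating the configuration by the factor $\varepsilon^2/\mathcal A$ multiplies both $S_i^{-1}$ by that factor, up to a common unitary equivalence. □

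**5.3. The continuous and discrete problems.** Let $m$ satisfy the hypotheses of Theorem 4.2, and let $(L_1,L_2)$ be an unstable pair from Lemma 5.1. By (2.3) and (4.2), the function $t\mapsto\Pi(1/t)$ extends continuously to $t=0$, with value $\operatorname{diag}(0,-1)$.

For the domains of Lemma 5.2, use $J$ to identify $L^2(\Gamma_0)$ with $\mathbf C^k\oplus\ell^2$. As $\eta\to0$, their sweep operators converge in norm to

$$\Pi(L_2)\Pi(L_1)\ \oplus\ \operatorname{diag}(0,1).$$

By persistence, $(S_1,S_2)$ is unstable for small $\eta$.

Fix such a partition. Consider conforming finite elements on shape regular triangulations that resolve $\Gamma_0$. Let $S_i^h$ be the discrete Steklov–Poincaré operators, defined through the $L^2(\Gamma_0)$ inner product as in [7, section 4]. Extend their inverses by zero on the orthogonal complement of the discrete trace space.

Equip $V_i$ with the energy inner product. Let $\gamma_i:V_i\to L^2(\Gamma_0)$ be the trace and $R_i^h$ the Ritz projection. Then

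$$S_i^{-1}=\gamma_i\gamma_i^*,\qquad(S_i^h)^{-1}=\gamma_iR_i^h\gamma_i^* .$$

Since $\gamma_i$ is compact and $R_i^h\to I$ strongly, $(S_i^h)^{-1}\to S_i^{-1}$ in norm. Persistence applies once more, and the orthogonal complement contributes only the eigenvalues $0$ and $1$. We have reached the counterpart of Theorem 3.3.

**THEOREM 5.3.** *Let $m$ be continuous and positive, let (4.2) hold, and suppose that $\sup m/\inf m>17+12\sqrt2$. Then some cube in $\mathbf R^3$ has a partition into two connected Lipschitz polyhedra on which the iteration (2.4) for (1.1) diverges exponentially, from a suitable initial guess, for every $\theta>0$. The same is true of the finite element iteration on all sufficiently fine meshes of any shape regular family that resolves the interface.* □

As an illustration, take

$$\|v\|_{X_i}^2=\|v\|^2+c\,(S_iv,v),\qquad\|g\|_{Y_i}^2=\|g\|^2+(S_ig,g),\qquad c\ge1 .$$

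Then $m(s)=\delta(1+cs)/(1+s)$ and $\kappa=c$. The function $\varphi$ is decreasing, so separation of variables predicts convergence for every $c$. In fact, whatever $\delta$ is, the iteration converges on all partitions when $c=33$ and diverges on some partition when $c=34$.

**5.4. Powers of the Steklov–Poincaré operator.** Finally, let $m=\delta s^q$.

The case $q=0$ is covered by Theorem 3.3. For $q=1$ and $\theta=1$, Lions's identity [12]

$$\|\delta e^{n+1}+g^{n+1}\|^2=\|\delta e^n+g^n\|^2-4\delta\,(g^n,e^n)$$

shows that the energies tend to zero. Binomial averaging extends this to $\theta<1$. Both arguments apply to matrix problems as well.

For $q<1$ with $q\ne0$, Theorems 4.2 and 5.3 apply.

For $q>1$, take $s_1=1$ and let $s_2\to0$ in (2.5). The numerator tends to $-\delta$ and the denominator to $0$, so $\mu\to-\infty$. Thus each fixed $\theta$ fails on some pair of rectangles. If also $q\ne2$, Theorem 4.3 gives a matrix problem on which every $\theta$ fails.

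For $q=2$, the computation in [7, section 3.4] shows that the nonzero eigenvalues of $G$ in a matrix problem have the form

$$\frac{\delta^2+1-\delta(t+t^{-1})}{(\delta+1)^2},\qquad t>0 .$$

They are real and less than one. The eigenvalues of $T$ therefore have real part less than one, and (2.4) converges for small $\theta$. Together these cases give the classification.

**COROLLARY 5.4.** *Let $m(s)=\delta s^q$ with $\delta>0$ and $q\in\mathbf R$.*

(a) *For any fixed $\theta\in(0,1]$, the iteration converges for every two-subdomain problem (1.1), in every dimension, if and only if $q\in\{0,1\}$.*

(b) *Every matrix problem admits some $\theta\in(0,1]$ for which the iteration converges if and only if $q\in\{0,1,2\}$.* □

The discrete norms in [7, (4.1)] allow the exponents $-1,0,1$ for each of $X_i$ and $Y_i$, and $q$ is their difference. Of the nine combinations, five always converge and one converges after sufficient relaxation. The other three can diverge for every relaxation parameter.

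## 6. Generalizations and conclusions

Section 3 uses only that $S$ is nonnegative and self-adjoint, that $M$ is positive with the bounds (3.1) and commutes with $S$, and that $W$ is an orthogonal reflection satisfying (2.1). It therefore applies to symmetric diffusion problems with bounded, uniformly elliptic coefficients, and the constant in Theorem 3.3 does not depend on those coefficients.

Several questions remain. At $\kappa=\kappa_*$ the spectrum lies in the closed unit disk and convergence can fail, but we have not determined for which functions $m$ it does. The subdomains in Theorem 5.3 are three dimensional and need not be simply connected, and we do not know whether the same instability occurs in the plane. For $q>1$ with $q\ne2$, a single problem on which every relaxation fails has been obtained only among matrix problems. Finally, the divergence results concern relaxed stationary iterations. They give no lower bound on the growth rate and do not exclude the use of Krylov methods.

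To summarize, the subdomains need not agree on the functional that they minimize. Under (4.2), convergence for every geometry is governed by how far the balance between the Dirichlet and Neumann mismatches varies, and the critical factor is $17+12\sqrt2$.
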